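# Computing the least quartile difference estimator in almost linear time on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least quartile difference (LQD) regression estimator is robust and efficient, but the best known exact algorithm needs time $O(n^2\log n)$ already in the plane. It is shown that almost linear time suffices when every response contains independent Gaussian noise and a majority of the observations is bounded, has noise of constant order and has well spread regressors. The other observations are outliers. They may be placed arbitrarily before the noise is drawn, provided that their regressors are at most $\Lambda$ and their noise levels at least $1/\Lambda$, where $\Lambda\ge\log n$. For every fixed number $p$ of regressors, an exact LQD solution is then found in expected time $n\Lambda^{O(p)}$, with error probability $n^{-\omega(1)}$. In the plane the solution can also be verified. For every $\delta>0$, this gives a randomized algorithm that errs with probability $n^{-\omega(1)}$ on every input and needs expected time $O(n^{1+\delta})$ on the above data if $\Lambda$ is at most a small power of $n$. In contrast, truly subquadratic time for $\Lambda=n^{14}$ would carry over to the maximum inner product problem.

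*Keywords:* Computational statistics; Robust regression; Least quartile difference (LQD); Smoothed analysis; U-processes

## 1. Introduction

A regression method for contaminated data should ignore outliers and lose little accuracy when there are none. Least squares fails the first requirement, and least median of squares (LMS) (Rousseeuw, 1984) fails the second. The *least quartile difference* (LQD) estimator of Croux et al. (1994) meets both. For suitable designs its breakdown point tends to 50%, and its Gaussian efficiency is about 67%.

For observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and a slope $\beta\in\mathbb R^p$, the residual differences are
$$r_{ij}(\beta)=(y_i-y_j)-\beta\cdot(x_i-x_j).$$

**Definition 1.** Let $h=\lfloor (n+p+2)/2\rfloor$ and $k=\binom h2$. Let $Q(\beta)$ be the $k$th smallest of the values $|r_{ij}(\beta)|$, $1\le i<j\le n$. An *LQD solution* is a global minimizer of $Q$. The minimum is denoted by $Q^*$.

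One value of $Q$ can be computed in time $O(n\log n)$ (Croux and Rousseeuw, 1992). The difficulty lies in the minimization. For $p=1$, Bernholt et al. (2007) reduce it to finding the lowest point on a level of an arrangement of $n(n-1)$ lines. With the technique of Chan (1999) they obtain expected time $O(n^2\log n)$. For $p\ge2$ we know of no published bound below order $n^{2p}$, and heuristics such as that of Agulló (2002) are used.

These bounds concern the worst case, whereas the estimator is meant for noisy measurements with outliers. We use a model of such data in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Definition 2.** Let $\gamma>0$ and $A\ge1$ be constants and let $\Lambda\ge\log n$. A data set is *$\Lambda$-noisy* if $y_i=a_i+\sigma_ig_i$, where the $g_i$ are independent standard normal variables and the fixed quantities $x_i,a_i,\sigma_i$ satisfy the following conditions.

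1. For all $i$, $\|x_i\|_1\le\Lambda$ and $\sigma_i\ge1/\Lambda$.
2. There is a set $G$ of at least $(\frac12+\gamma)n$ *regular* indices with $\|x_i\|_1\le A$, $|a_i|\le A$ and $1/A\le\sigma_i\le A$.
3. No slab of width $1/A$ in $\mathbb R^p$ contains $x_i$ for more than $\gamma n/8$ regular indices.

The outliers, i.e. the observations outside $G$, have arbitrary means $a_i$. They may create competing optima or flat valleys, since we assume neither uniqueness nor curvature of a population minimum. The algorithms are not told $G$, $a_i$ or $\sigma_i$.

By conditioning, the model with $\Lambda=\log^2n$ covers a fixed linear model with Gaussian regressors or an equidistant design in $[0,1]$. The errors may be Gaussian or Student $t$, the latter being a normal scale mixture. Any fixed fraction below 50% of the data may be outliers satisfying condition 1.

We prove three results.

- For fixed $p$, an exact LQD solution of $\Lambda$-noisy data is found in expected time $n\Lambda^{O(p)}$, with error probability $n^{-\omega(1)}$ (Theorem 7). For polylogarithmic $\Lambda$, minimizing $Q$ thus costs only a polylogarithmic factor more than evaluating it once.
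- In the plane, correctness need not depend on the model. A randomized algorithm errs with probability $n^{-\omega(1)}$ on every input. It needs expected time $O(n^{1+\delta})$ on $n^\eta$-noisy data, where $\eta>0$ depends on $\delta$ (Theorem 10).
- Some restriction on the outliers is necessary, unless maximum inner products can be found in truly subquadratic time (Theorem 11).

Several ideas come from earlier work. Mount et al. (2007) apply branch and bound over slopes to LMS. Grill et al. (2018) approximate the maximum of a Brownian motion with polylogarithmically many evaluations by counting near-optimal points. Arcones (1996) shows that quantiles of U-statistics can be smoother than ordinary quantiles. Our count of near-optimal regions uses the isolation principle (see Beier and Vöcking, 2006). It also resembles the change of measure by which Molchan (1999) compares small maxima of a Gaussian field with the location of its maximum. The obstacle here is that $n^2$ residual differences depend on only $n$ random variables, so they cannot be perturbed independently.

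Section 2 describes the objective function. Section 3 presents the search, and Section 4 bounds the number of regions it visits. Section 5 treats verification in the plane, and Section 6 contains the hardness result.

## 2. The LQD objective on noisy data

We work on a real RAM with the floor function and, where needed, random numbers. The parameters $p,A,\gamma$ are fixed, $n$ is large, and $\|\cdot\|$ is the maximum norm. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, uniformly over all admissible instances. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $\tilde O(X)$ for a quantity of absolute value at most $\Lambda^cX$ with an absolute constant $c$. This absorbs constants and powers of $\log n$. The algorithms use sufficiently large absolute constants $c_0,c_1,c_2$, chosen in this order. The exponents hidden in $\tilde O$ never depend on $c_1$ or $c_2$. Unless stated otherwise, the data are $\Lambda$-noisy and $\Lambda^{c_2}\le n$.

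As in Bernholt et al. (2007), we view $Q$ as a level in an arrangement. For $\theta=(\beta,t)$ let
$$s_{ij}(\theta)=t+\beta\cdot(x_i-x_j),\qquad \mathbf 1_{ij}(\theta)=\mathbf 1\{y_i-y_j\le s_{ij}(\theta)\},\qquad F(\theta)=\sum_{i\ne j}\mathbf 1_{ij}(\theta).$$
With $K=\binom n2+k$, we have $Q(\beta)\le t$ iff $F(\beta,t)\ge K$. Each $r_{ij}$, and hence $Q$, is $2\Lambda$-Lipschitz.

We need a concentration inequality. Let $Z_1,\dots,Z_n$ be independent and $m\le3$. Consider a sum $\sum f_\iota$ over $m$-tuples $\iota$ of distinct indices, where $f_\iota$ is a bounded function of the corresponding variables. Let $E_i$ denote expectation with respect to $Z_i$ alone.

*Summing out* a position of the tuple means summing over its index and taking the expectation with respect to its variable. For a nonempty set $P$ of positions, the *marginal* $f^P$ is obtained by summing out all other positions. Let $V_P$ be the largest value that $(f^P)^2$ takes after summing out any subset of $P$, including the empty one.

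**Lemma 3.** *W.o.p. $\sum f_\iota-E\sum f_\iota=\tilde O(\max_P\sqrt{V_P})$. For $m=2$, w.o.p. $\sum(1-E_i)(1-E_j)f_{ij}=\tilde O(\sqrt{V_{\{1,2\}}})$.*

**Proof.** Hoeffding's decomposition splits the centered sum into one sum for each $P$, whose kernel is $f^P$ centered in each of its variables. By Jensen's inequality, this centering multiplies $V_P$ by at most $4^m$. For such a completely degenerate sum $X$, decoupling (de la Peña, 1992) and the moment inequality of Giné et al. (2000, Section 2) give
$$E|X|^L\le n^3\big(CL^3\sqrt{V_P}\big)^L\qquad(L\ge2)$$
with an absolute constant $C$. Apply Markov's inequality with $L=\log^2n$. □

We call a kernel of order two *$\mu$-sparse* if it is $O(1)$ and both $E_i|f_{ij}|$ and $E_j|f_{ij}|$ are $\tilde O(\mu)$ everywhere. Then $V_{\{1,2\}}=\tilde O(n^2\mu+1)$, and $V_{\{1\}},V_{\{2\}}=\tilde O(n^3\mu^2)$.

Now split $F=S+R$ into a smooth and a rough part:
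$$S=\sum_{i\ne j}(E_i+E_j-E_iE_j)\mathbf 1_{ij},\qquad R=\sum_{i\ne j}(1-E_i)(1-E_j)\mathbf 1_{ij}.$$
Each term of $S$ has the form $\pm\Phi((s_{ij}(\theta)+b)/\sigma)$ with real $b$ and $\sigma\ge1/\Lambda$, where $\Phi$ is the standard normal distribution function. Hence $S$ is an entire function of $\theta$. For every $y$, its partial derivatives of any fixed order $j$ satisfy
$$\partial^jS(\theta)=O(n^2\Lambda^{2j})\qquad\text{if }\|\operatorname{Im}\theta\|\le\Lambda^{-3}.\tag{1}$$
Moreover $\partial_tS=O(\Lambda n^2)$ for real $\theta$.

**Lemma 4.** *There are constants $B$ and $T\ge B+1$ such that, with $\Theta=[-T,T]^{p+1}$, the following statements hold w.o.p.*

(a) *$Q(0)\le T$. If $\|\beta\|>B$, at most $k-\gamma n^2/16$ pairs have $|r_{ij}(\beta)|\le Q(0)+1$. This part holds for all $\Lambda$.*

(b) *$\Lambda^{-3}\le Q(\beta)\le T-1$ whenever $\|\beta\|\le B+1$.*

(c) *$\partial_tS\ge n^2/\Lambda$ on $\Theta$.*

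(d) *$R(\theta)-R(\theta')=\tilde O(n\|\theta-\theta'\|^{1/2}+1)$ for all $\theta,\theta'\in2\Theta$.*

**Proof.** (a) Choose a constant $A'$ with $\Pr(|y_i|>A')\le\gamma/32$ for all $i\in G$. W.o.p. all but $\gamma n/16$ regular indices have $|y_i|\le A'$. These are more than $h$ indices, so $Q(\beta)\le2A'+2A\|\beta\|$ for all $\beta$. This determines $T$ once $B$ is chosen.

Put $t=2A'+1$ and $B=2A(t+A')$. Let $\|\beta\|>B$ and fix $j$. If $|y_i|\le A'$ and $|r_{ij}(\beta)|\le t$, then $x_i$ lies in a slab of width $1/A$ that depends only on $j$ and $\beta$. So $j$ has at most $3\gamma n/16$ regular partners $i$ with $|r_{ij}(\beta)|\le t$. The outliers form at most $(\frac12-\gamma)^2n^2/2\le n^2/8-\gamma n^2/4$ pairs among themselves. Since $k\ge n^2/8$, the claim follows.

(b) The upper bound was just shown. For fixed $\beta$, the expected number of pairs with $|r_{ij}(\beta)|\le2\Lambda^{-3}$ is $O(n^2/\Lambda^2)$. By the bounded differences inequality this number is w.o.p. less than $k$. A grid of mesh $n^{-3}$ and the Lipschitz property give the lower bound.

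(c) The mean of $\partial_tS(\theta)$ is the sum of the densities of $y_i-y_j$ at $s_{ij}(\theta)$. The regular pairs contribute $\Omega(n^2)$. Changing one $y_i$ changes $\partial_tS$ by $O(\Lambda n)$. Apply the bounded differences inequality on the grid, and use (1).

(d) The kernel $\mathbf 1_{ij}(\theta)-\mathbf 1_{ij}(\theta')$ is $\|\theta-\theta'\|$-sparse. So Lemma 3 gives the claim for all grid points of $3\Theta$. Every $\theta\in2\Theta$ has two grid points $\theta^\pm=(\beta^\circ,t^\pm)$ within distance $\tilde O(n^{-3})$ such that, for every response vector,
$$F(\theta^-)\le F(\theta)\le F(\theta^+).\tag{2}$$
As $S$ varies by $\tilde O(1)$ between these points, $R(\theta)=R(\theta^+)+\tilde O(1)$. □

Since $F(\beta,Q(\beta))\ge K>F(\beta,Q(\beta)-n^{-2})$, part (d) and (1) imply
$$F(\beta,Q(\beta)+u)=K+S(\beta,Q(\beta)+u)-S(\beta,Q(\beta))+\tilde O(n\sqrt{|u|}+1)\tag{3}$$
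for $\|\beta\|\le B+1$ and $|u|\le1$.

**Lemma 5.** *Suppose the statements of Lemma 4 hold. On every cube $C\subseteq\{\|\beta\|\le B+1\}$ of side $w\in[n^{-2},\Lambda^{-10}]$, the function $Q$ is within $\tilde O(\sqrt w/n)$ of a polynomial of degree at most $d=\lceil2\log_2n\rceil$.*

**Proof.** Let $\beta_0$ be the center of $C$, and put $t_0=Q(\beta_0)$, $\theta_0=(\beta_0,t_0)$ and $L=\partial_tS(\theta_0)\ge n^2/\Lambda$. Consider complex $\beta$ with $\|\beta-\beta_0\|\le\Lambda^{-10}$ and the map
$$t\mapsto t-(S(\beta,t)-S(\theta_0))/L$$
on the disc $|t-t_0|\le\Lambda^{-6}$. By (1), its derivative is $O(1/\Lambda)$, and it moves $t_0$ by $O(\Lambda^{-7})$. So it is a contraction of the disc. Its fixed point $\bar Q(\beta)$ is holomorphic in $\beta$, real for real $\beta$, and satisfies $S(\beta,\bar Q(\beta))=S(\theta_0)$. By Cauchy's estimates, the Taylor polynomial of $\bar Q$ of degree $d$ has error at most $2^{-d}\le n^{-2}$ on $C$.

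For $\beta\in C$, the point $(\beta,Q(\beta))$ is within $\Lambda w$ of $\theta_0$. By (3), $F=K+\tilde O(1)$ at both points. Lemma 4(d) gives $S(\beta,Q(\beta))=S(\theta_0)+\tilde O(n\sqrt w)$. Lemma 4(c) now yields $Q(\beta)-\bar Q(\beta)=\tilde O(\sqrt w/n)$. □

## 3. Searching for the optimal slope

Lemma 5 lets us estimate the minimum of $Q$ on a cube from few values. Put
$$\varepsilon(w)=\Lambda^{c_1}\sqrt w/n.$$
Let $w_0$ be the largest power of two not exceeding $\Lambda^{-c_2}$. The *initial cubes* are the dyadic cubes of side $w_0$ that meet $[-\Lambda,\Lambda]^p$.

**Algorithm 1.**

> SEARCH (*data, $\Lambda$*).
> $w:=w_0$
> Let $\mathcal L$ be the list of initial cubes whose centers have $Q\le Q(0)+1$
> **do while** $w\ge\Lambda^{c_2}/n^2$
> &emsp;**do for** each cube $C$ in $\mathcal L$
> &emsp;&emsp;Interpolate $Q$ on the product grid of $d+1$ Chebyshev nodes per axis of $C$
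> &emsp;&emsp;Compute the minimum $m(C)$ of the interpolant on $C$, up to $n^{-2}$
> &emsp;**enddo**
> &emsp;Delete all $C$ with $m(C)>\min_{C'\in\mathcal L}m(C')+2\varepsilon(w)$
> &emsp;Split each remaining cube into $2^p$ cubes and set $w:=w/2$
> **enddo**
> Minimize $Q$ exactly on each cube in $\mathcal L$
> **return** the best slope found.

A dyadic cube $C$ of side $w$ is *near-optimal* if $\min_CQ\le Q^*+4\varepsilon(w)$ and $C$ lies in an initial cube whose center has norm at most $B$. The next lemma is proved in Section 4.

**Lemma 6.** *For every power of two $w\in[\Lambda^{c_2}/n^2,w_0]$, the expected number of near-optimal cubes of side $w$ is $\Lambda^{O(p)}$.*

**Theorem 7.** *Fix $p$, $A$ and $\gamma$. On $\Lambda$-noisy data, with any $\Lambda\ge\log n$, the deterministic algorithm SEARCH has expected running time $n\Lambda^{O(p)}$. It returns an exact LQD solution except with negligible probability.*

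**Proof.** An order statistic of $m$ absolute values of affine functions can be minimized on a cube in time $O(m^{p+2})$. Indeed, the minimum is attained at a vertex of the arrangement formed by the $2m$ graphs and the facets of the cube.

By Lemma 4(a), w.o.p. all LQD solutions and all centers in the first list have norm at most $B$. By the Lipschitz property, the first list covers all solutions. If $\Lambda^{c_2}>n$, the loop is skipped and the last step takes time $\Lambda^{O(p)}n^{2p+4}=\Lambda^{O(p)}$. So assume $\Lambda^{c_2}\le n$. The running time is then always polynomial in $n$, and we may assume the statements of Lemma 4.

The interpolation has Lebesgue constant $O((\log d)^p)\le\Lambda$, also if the nodes on $[-1,1]$ are rounded to multiples of $1/n$. By Lemma 5 and the choice of $c_1$, we get $|m(C)-\min_CQ|\le\varepsilon(w)$. Hence a cube containing a solution is never deleted, and every cube that survives a deletion step is near-optimal. This proves correctness. By Lemma 6, the expected number of cubes in all $O(\log n)$ rounds is $\Lambda^{O(p)}$.

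Each cube needs $(d+1)^p$ evaluations of $Q$. Feasibility of $s$ polynomial inequalities of degree $D$ in $p$ variables can be decided with $(sD)^{O(p)}$ operations (Renegar, 1992). So bisection finds $m(C)$ in time $\Lambda^{O(p)}$.

Finally, consider a cube of the last list, with center $\beta_0$. On it, $Q$ and each $|r_{ij}|$ differ from their values at $\beta_0$ by at most $\Lambda w$. Pairs with $\big||r_{ij}(\beta_0)|-Q(\beta_0)\big|>2\Lambda w$ therefore stay on one side of $Q$ and only need to be counted. By (3) and (1), there are $\tilde O(n^2w+1)=\Lambda^{O(1)}$ other pairs. They are listed by sorting the residuals at $\beta_0$, and the method of the first paragraph finishes the cube in time $\Lambda^{O(p)}$. □

## 4. Counting the near-optimal cubes

For each cube we construct a small displacement of the responses. It hardly changes their distribution, but if the cube is near-optimal, it moves the minimizer close to that cube. A minimizer is close to only few cubes, so only few cubes can be near-optimal on average.

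The displacement must not disturb the smooth part of $F$, so we build it from high frequencies. Fix a smooth function $\lambda\ge0$ with support in $[1,2]$, not identically zero. Let $\varphi=\Phi'$, and put
$$\psi(u)=\int\lambda(\omega)\cos(\omega u)\,d\omega,\qquad \kappa(u)=(\varphi*\psi)(u)=\int\lambda(\omega)e^{-\omega^2/2}\cos(\omega u)\,d\omega.$$
Both functions are even and rapidly decreasing. We have $\kappa\le\kappa(0)$ and $\sup_{|u|\ge1}\kappa(u)<\kappa(0)$. If $\rho\le\Lambda^{-2}$ and $Z$ is normal with variance at least $\Lambda^{-2}/4$, the characteristic function of $Z$ shows that
$$E\,\psi((s\pm Z)/\rho)=O(e^{-\Lambda^2/8})\quad\text{for all real }s,\tag{4}$$
which is negligible.

For a scale $\rho>0$ put
$$M=n^2\rho,\qquad \Gamma=\sqrt M/\Lambda^2,\qquad \zeta=(\rho+1/M)^{1/8}.$$

**Lemma 8.** *Let $\theta_0\in\Theta$, and let $\zeta\le\Lambda^{-c}$ for a sufficiently large absolute constant $c$. On an extension of the probability space there is a response vector $y'$ with the following properties.*

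(a) *For every measurable set $\mathcal A$, $\Pr(y'\in\mathcal A)\le2\Pr(y\in\mathcal A)$ plus a negligible term.*

(b) *W.o.p., $F(\theta;y')-F(\theta;y)=\Gamma\,(H(\theta)+\tilde O(\zeta))$ for all $\theta\in\Theta$, where*
$$H(\theta)=\frac1{n^2}\sum_{i\ne j}f_{ij}\left[\kappa\Big(\frac{s_{ij}(\theta)-s_{ij}(\theta_0)}\rho\Big)-\kappa\Big(\frac{s_{ji}(\theta)+s_{ij}(\theta_0)}\rho\Big)\right].$$
*The $f_{ij}\in[0,\Lambda]$ are deterministic, and they are bounded below by a positive constant for $i,j\in G$.*

**Proof.** Write $y_i=z_i+\xi_i$ with independent $z_i\sim N(a_i,\sigma_i^2-\rho^2/2)$ and $\xi_i\sim N(0,\rho^2/2)$. Let $f_{ij}$ be the density of $z_i-z_j$ at $s_{ij}(\theta_0)$. With $\tau=\Gamma/M$ define
$$\psi_{il}=\psi\Big(\frac{s_{il}(\theta_0)-z_i+z_l}\rho\Big),\qquad v_i=-\tau\rho\sum_{l\ne i}\psi_{il},\qquad y'=y+v.$$
Note that $v$ depends only on $z$. Fix $\theta$, and put
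$$e_{ij}=s_{ij}(\theta)-z_i+z_j,\qquad \varphi_{ij}=\varphi(e_{ij}/\rho).$$
The kernels $\psi_{ij}$ and $\varphi_{ij}$ are $\rho$-sparse. Let $m=n\rho+1$. We will use $m/\sqrt M\le2\zeta$ and $n^{-1/2}\le M^{-1/4}\le\zeta^2$.

*Step 1: sums over triples.* Let $b_{ij}$ be either $\varphi_{ij}-\varphi_{ji}$ or $\psi_{ij}$. We claim that w.o.p.
$$\sum_{i,j,l\text{ distinct}}b_{ij}\psi_{il}=\tilde O(\zeta M).\tag{5}$$
We apply Lemma 3 and name the positions by their indices.

- By (4), the mean and all marginals in which $l$ is summed out are negligible.
- The marginal for $P=\{l\}$ is negligible as well. For $b_{ij}=\psi_{ij}$ this is immediate from (4). Otherwise, $E_j\varphi_{ij}$ and $E_j\varphi_{ji}$ are $\rho$ times normal densities in $z_i$. Multiplied by the density of $z_i$, each is $O(\Lambda)$ times a normal density of variance at least $\Lambda^{-2}/4$, so (4) applies.
- The marginals for $P=\{i,l\}$ and $P=\{j,l\}$ are $\tilde O(n\rho)$. The expectation of their absolute value with respect to either variable is $\tilde O(n\rho^2)$. Hence $V_P=\tilde O(n^2\rho^2M)=\tilde O(\rho M^2)$.
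- For $P=\{i,j,l\}$, summing out three, two, one or no positions gives $V_P=\tilde O(n^3\rho^2+n^2\rho^2+n\rho+1)=\tilde O(M^2/n+1)$.

This proves (5). Lemma 3 also shows that a sum over pairs with a $\rho$-sparse kernel is w.o.p. within $\tilde O(M/\sqrt n+\sqrt M)=\tilde O(\zeta M)$ of its mean.

*Step 2: proof of (a).* The mean of $\sum\psi_{il}^2$ is $O(\Lambda M)$. By Step 1, w.o.p.
$$\|v\|_2^2/\rho^2=O(\tau^2\Lambda M)=O(\Lambda^{-3}).$$
Condition on such a $z$, and let $g$ be the density of $\xi$. Then
$$\log\frac{g(\xi)}{g(\xi+v)}=\frac{2\xi\cdot v+\|v\|_2^2}{\rho^2}$$
is normal with mean and variance $O(\Lambda^{-3})$. So w.o.p. $g(\xi)\le2g(\xi+v)$. Integrate this inequality over the $\xi$ with $z+v+\xi\in\mathcal A$, and then over $z$.

*Step 3: linearization.* Given $z_i$, the terms $\psi_{il}$ are independent, with negligible means and total variance $\tilde O(n\rho)$. By Bernstein's inequality, w.o.p.
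$$\nu:=\|v\|/\rho=\tilde O(\tau\sqrt m),$$
and in particular $\nu\le1$. Call $(i,j)$ *close* if $|e_{ij}|\le\Lambda\rho$. W.o.p. there are $\tilde O(M)$ close pairs, by Step 1, and each index is in $\tilde O(m)$ of them, by Chernoff's bound. Condition on a $z$ with these properties. We have
$$F(\theta;y')-F(\theta;y)=\sum_{i\ne j}X_{ij},\qquad X_{ij}=\mathbf 1\{\xi_i-\xi_j\le e_{ij}+v_j-v_i\}-\mathbf 1\{\xi_i-\xi_j\le e_{ij}\}.$$
For the pairs that are not close, w.o.p. $X_{ij}=0$, and $\varphi_{ij}$ is negligible.

Apply Lemma 3, in the variables $\xi_i$, to the close pairs. The expectation of $|X_{ij}|$ with respect to either variable is $O(\nu)$. Therefore
$$V_{\{1\}},V_{\{2\}}=\tilde O(mM\nu^2)=\tilde O(\Gamma^2m^2/M),\qquad V_{\{1,2\}}=\tilde O(M\nu+1)=\tilde O(\Gamma\sqrt m+1).$$
All of these are $\tilde O(\zeta^2\Gamma^2)$. For the last one use $\sqrt m/\Gamma=\tilde O(\sqrt{1/n+1/M})$.

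The conditional mean of $X_{ij}$ is $\varphi_{ij}(v_j-v_i)/\rho+O(\nu^2)$. The remainders add up to $\tilde O(M\nu^2)=\tilde O(\Gamma\tau m)=\tilde O(\zeta\Gamma)$. Inserting the definition of $v$, we obtain w.o.p.
$$F(\theta;y')-F(\theta;y)=\tau\sum_i\sum_{j\ne i}\sum_{l\ne i}(\varphi_{ij}-\varphi_{ji})\psi_{il}+\tilde O(\zeta\Gamma).$$

*Step 4: proof of (b).* By (5), the terms with $l\ne j$ contribute $\tilde O(\zeta\Gamma)$. The terms with $l=j$ form a $\rho$-sparse sum, which we may replace by its mean. The density of $z_i-z_j$ is $O(\Lambda^2)$-Lipschitz. Substituting $z_i-z_j=s_{ij}(\theta_0)-\rho s$ therefore gives
$$E\,\varphi_{ij}\psi_{ij}=\rho f_{ij}\,\kappa\Big(\frac{s_{ij}(\theta)-s_{ij}(\theta_0)}\rho\Big)+\tilde O(\rho^2),$$
$$E\,\varphi_{ji}\psi_{ij}=\rho f_{ij}\,\kappa\Big(\frac{s_{ji}(\theta)+s_{ij}(\theta_0)}\rho\Big)+\tilde O(\rho^2).$$
Since $\tau\rho n^2=\Gamma$, this proves (b) for fixed $\theta$, and hence on the grid of mesh $n^{-3}$. It extends to all of $\Theta$ by (2), because $F(\theta^+;y)-F(\theta^-;y)=\tilde O(1)$ and $H$ is $\tilde O(1/\rho)$-Lipschitz. □

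**Proof of Lemma 6.** There are $\Lambda^{O(p)}$ initial cubes. Fix one, $C_0$, whose center has norm at most $B$. Let $Q_0(y)$ be the minimum of $Q(\cdot\,;y)$ on $C_0$, and let $\hat\beta(y)$ be the lexicographically first minimizer there.

Let $C\subseteq C_0$ be a dyadic cube of side $w$ with center $\beta_0$. Let $t_0\in w\mathbb Z$ with $|t_0|\le T$, and put $\theta_0=(\beta_0,t_0)$. Define the event
$$\mathcal E(\theta_0)=\Big\{\min_CQ\le Q_0+4\varepsilon(w),\ |Q_0-t_0|\le w\Big\}.$$
If $C$ is near-optimal and Lemma 4(b) holds, then $\mathcal E(\theta_0)$ occurs for some $t_0$.

Apply Lemma 8 with $\rho=\Lambda^{2c_1+10}w$. We have $\rho\le\Lambda^{2c_1+10-c_2}$ and $M\ge\Lambda^{c_2}$. So if $c_2$ is large enough, the lemma applies and all terms $\tilde O(\zeta+w_0)$ below are $o(1)$. Assume $\mathcal E(\theta_0)$ and the statements of Lemmas 4 and 8(b).

First we determine the effect of the displacement on $Q$. Put $L=\partial_tS(\theta_0)\in[n^2/\Lambda,\Lambda^2n^2]$ and $U=\Gamma/L$. Then
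$$U\ge\Lambda\varepsilon(w),\qquad U=\tilde O(\Gamma/n^2)=\tilde O(\zeta\rho).$$
For $\beta\in C_0$, the point $\theta_\beta=(\beta,Q(\beta;y))$ is within $3\Lambda w_0$ of $\theta_0$. Let $|u|\le\Lambda^2U$. By (1), (3), Lemma 8(b) and the Lipschitz property of $H$,
$$F(\beta,Q(\beta;y)+u;\,y')=K+Lu+\Gamma H(\theta_\beta)+\tilde O((\zeta+w_0)\Gamma).$$
Here we used $n\sqrt{|u|}+1=\tilde O(\sqrt\Gamma)=\tilde O(\zeta\Gamma)$. Since $H=O(\Lambda)$, the right-hand side crosses $K$ within this range of $u$. Thus, uniformly on $C_0$,
$$Q(\beta;y')=Q(\beta;y)-U\,(H(\theta_\beta)+o(1)).\tag{6}$$

Next we evaluate $H$. By Lemma 4(b),
$$s_{ji}(\theta_\beta)+s_{ij}(\theta_0)=Q(\beta;y)+t_0+(\beta_0-\beta)\cdot(x_i-x_j)\ge\Lambda^{-3}.$$
So the subtracted terms in $H(\theta_\beta)$ contribute $\tilde O(\rho)$. Put $H_0=\kappa(0)n^{-2}\sum f_{ij}$ and $u_{ij}=(s_{ij}(\theta_\beta)-s_{ij}(\theta_0))/\rho$. Then
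$$H(\theta_\beta)=H_0-n^{-2}\sum_{i\ne j}f_{ij}\,(\kappa(0)-\kappa(u_{ij}))+o(1),\tag{7}$$
and all summands are nonnegative.

Let $\beta_1$ minimize $Q(\cdot\,;y)$ on $C$. As $\varepsilon(w)\le w$, we have $|u_{ij}|\le6\Lambda w/\rho$ at $\beta_1$. So $H(\theta_{\beta_1})=H_0+o(1)$, and (6) gives
$$Q(\beta_1;y')\le Q_0(y)-U(H_0-o(1)).$$

Now let $\beta\in C_0$ with $\|\beta-\beta_0\|\ge2A\rho$. For fixed $j$, the points $x_i$ with $|u_{ij}|<1$ lie in a slab of width $1/A$. This slab contains at most $\gamma n/8\le n/16$ regular points. Hence at least $n^2/5$ ordered regular pairs have $|u_{ij}|\ge1$. By (6) and (7), there is a constant $c'>0$ with
$$Q(\beta;y')\ge Q_0(y)-U(H_0-c').$$

Consequently $\|\hat\beta(y')-\beta_0\|\le2A\rho$. By (6) also $|Q_0(y')-t_0|\le\rho$. In other words, $y'$ belongs to
$$\mathcal A(\theta_0)=\{y:\ \|(\hat\beta(y),Q_0(y))-\theta_0\|\le2A\rho\}.$$
By Lemma 8(a), $\Pr(\mathcal E(\theta_0))\le2\Pr(y\in\mathcal A(\theta_0))$ up to a negligible term. There are polynomially many $\theta_0$, and every $y$ lies in $O((\rho/w)^{p+1})=\Lambda^{O(p)}$ of the sets $\mathcal A(\theta_0)$. Summing over $\theta_0$ completes the proof. □

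## 5. Verifying the solution in the plane

On data outside the model, SEARCH may overlook a narrow dip of $Q$. For $p=1$ we now show how to exclude this. In this section the input is arbitrary unless it is called noisy.

Let $\eta>0$ be a small constant, let $\Lambda$ be a power of two with $n^\eta\le\Lambda<2n^\eta$, and let $\ell=\lceil3/\eta\rceil$. Constants in $O(\cdot)$ may depend on $\eta$, but the exponents hidden in $\tilde O$ do not. Assume $|x_i|\le\Lambda$ for all $i$.

The main task is the decision problem of Bernholt et al. (2007): does $F(\cdot,t)$ reach $K$? We solve it approximately on an interval $J$ of length $w\in(1/n,\Lambda^{-3}]$, without listing the pairs. Fix $t$ and drop it from the notation. Put $u_i(\beta)=y_i-\beta x_i$, and let $\beta_I$ denote the left endpoint of an interval $I$.

Split $J$ recursively into $\Lambda$ equal parts until the length is at most $1/n$. This gives a tree of constant depth, consisting of *inner intervals* and *leaves*. Let $\Pi_I$ denote polynomial interpolation at $\ell+1$ equidistant nodes of $I$, endpoints included. The *test points* of an inner interval are the nodes of its children.

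For an inner interval $I$ of length $\rho$ and a test point $\beta$, the *defect* is
$$F(\beta)-(\Pi_IF)(\beta)=\sum_{i\ne j}d_{ij},\qquad d_{ij}=\mathbf 1_{ij}(\beta)-(\Pi_I\mathbf 1_{ij})(\beta).$$
We have $d_{ij}=O(1)$, and $d_{ij}=0$ unless $|u_i(\beta_I)-u_j(\beta_I)-t|\le2\Lambda\rho$.

To estimate the defect, we localize it. Put $W=\Lambda^2\rho$ and $\chi(u)=\max(1-u^2,0)^{\ell+2}$. A *probe* consists of an index $i_0$, a bit $b\in\{0,1\}$ and a number $s\in[-1,1]$, drawn uniformly and independently. For each interval $I$ of a level of the tree it defines
$$\alpha=u_{i_0}(\beta_I)+bt+2Ws.$$
Let $\mathcal R$ and $\mathcal C$ be independent samples of rows and columns, each containing every index independently with probability $q$. With all $u_i$ evaluated at $\beta_I$, define
$$Z_q=\sum_{i\in\mathcal R,\,j\in\mathcal C,\,i\ne j}\chi\Big(\frac{u_i-\alpha}W\Big)d_{ij},$$
$$N_q=\#\{i\in\mathcal R:|u_i-\alpha|\le2W\}+\#\{j\in\mathcal C:|u_j+t-\alpha|\le2W\}.$$
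Only the rows and columns counted by $N_q$ contribute to $Z_q$.

Put $Y=Z_1/N_1$. The density of $\alpha$ is $N_1/(8nW)$, and the integral of $Z_1$ over $\alpha$ is $W\int\chi$ times the defect. Hence
$$\text{defect}=\frac{8n}{\int\chi}\,E_{\text{probe}}Y.\tag{8}$$
Let $\hat Y=Y$ if $|Y|\le\Lambda^{c_0+2}$, and $\hat Y=0$ otherwise. The following algorithm estimates the mean of $\hat Y$ directly. It detects rare large values of $Y$ by using more probes on sparser samples.

**Algorithm 2.**

> ESTIMATEMAX (*interval $J$ of length $w$, height $t$*).
> Give up if an interval of length $\Lambda^3w$ contains more than $\Lambda^5nw$ of the $u_i(\beta_J)$
> **do for** each level of inner intervals
> &emsp;**do for** $q=1,\frac12,\frac14,\dots$ with $q\ge1/(nw)$, repeating each value $\Lambda$ times
> &emsp;&emsp;Draw $\mathcal R$, $\mathcal C$ and $\lceil1/(qw)\rceil$ probes
> &emsp;&emsp;Give up if $|Z_q|>\Lambda^{c_0}N_q$ for some probe, interval and test point
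> &emsp;**enddo**
> &emsp;Draw $\lceil\Lambda/w\rceil$ probes and average $\hat Y$ for each interval and test point
> &emsp;Give up if an average exceeds $\Lambda^{c_0+3}\sqrt w$ in absolute value
> **enddo**
> Sample each pair with $\mathbf 1_{ij}$ nonconstant on $J$ independently with probability $1/(nw)$
> Give up if more than $\Lambda^{c_0}/w$ sampled pairs are nonconstant on the same leaf
> **return** the maximum, over all leaves $I$ and all $\beta\in I$, of
> &emsp;$(\Pi_JF)(\beta_I)+nw\sum_{\text{sampled}}(\mathbf 1_{ij}(\beta)-\mathbf 1_{ij}(\beta_I))$.

**Lemma 9.** *Let $\Delta(w)=\Lambda^{c_0+4}n\sqrt w$.*

(a) *For every input, the probability that ESTIMATEMAX returns a value differing from $\max_JF$ by more than $\Delta(w)$ is negligible.*

(b) *For $\Lambda$-noisy data and fixed $J\times\{t\}\subseteq\Theta$, it gives up with negligible probability. W.o.p. the data are such that its expected running time is $\tilde O(n)$.*

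**Proof.** (a) We use the following fact. Let $X$ be a sum of independent terms, each at most $|EX|$ in absolute value. Then $EX^4\le64(EX^2)^2$, so the Paley–Zygmund inequality gives $\Pr(|X|\ge|EX|/2)\ge1/128$.

Fix an inner interval and a test point. Consider a probe with $|Y|\ge\Lambda^{c_0+2}/q$. Since $|Z_1|=O(N_1^2)$, we have $qN_1\ge\Lambda$. Hence w.o.p. $N_q\le2qN_1$.

Draw $\mathcal C$ first. Each column of $Z_1$ sums to $O(N_1)$, while $q|Z_1|\ge\Lambda^{c_0+2}N_1$. By the fact above, with constant probability the sampled columns sum to at least $q|Z_1|/2$ in absolute value. Restricted to these columns, each row w.o.p. sums to $O(qN_1)$. Now draw $\mathcal R$ and apply the fact again. With constant probability,
$$|Z_q|\ge q^2|Z_1|/4>\Lambda^{c_0}N_q.$$

So if such probes have probability more than $qw$, each of the $\Lambda$ repetitions gives up with constant probability. We may therefore assume
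$$\Pr\nolimits_{\text{probe}}\big(|Y|\ge\Lambda^{c_0+2}/q\big)\le qw\quad\text{for all tested }q.$$
The first check of the algorithm guarantees $N_1\le2\Lambda^5nw$. Thus $|Y|$ never reaches the threshold belonging to the smallest tested $q$. Summing over $q$ gives $E|Y-\hat Y|=O(\Lambda^{c_0+2}w\log n)$.

By Hoeffding's inequality, the average of $\hat Y$ is w.o.p. within $\Lambda^{c_0+2}\sqrt w$ of its mean. So by (8), up to a negligible probability, the algorithm passes its tests only if all defects are $O(\Lambda^{c_0+3}n\sqrt w)$.

At a test point of $I$, the value of $F-\Pi_JF$ is the defect plus $\Pi_I(F-\Pi_JF)$. The tree has constant depth, so induction gives $F-\Pi_JF=O(\Lambda^{c_0+3}n\sqrt w)$ at the endpoints of all leaves.

If more than $2\Lambda^{c_0}n$ pairs are nonconstant on some leaf, the last check gives up w.o.p. Otherwise, by Bernstein's inequality, the sampled sum estimates $F(\beta)-F(\beta_I)$ w.o.p. with error $O(\Lambda^{c_0/2+2}n\sqrt w)$. As $\beta$ varies, only $O(n^2)$ different sums occur on each leaf. This proves (a).

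(b) Each $u_i(\beta)$ has density at most $\Lambda$. By Chernoff's bound, the first check is passed w.o.p. Likewise, w.o.p. for every inner interval $I$, each interval of length $4W$ contains $\tilde O(n\rho)$ of the values $u_i(\beta_I)$. By (1) and Lemma 4(d), only $\tilde O(n)$ pairs are nonconstant on a leaf. So the last check is passed w.o.p. if $c_0$ is large.

Next we show that w.o.p. $Z_q=\tilde O(N_q)$. Condition on the samples, the probe and $y_{i_0}$, which fixes $\alpha$. The pairs involving $i_0$ contribute $O(N_q)$. For the other pairs, write $\chi_i=\chi((u_i(\beta_I)-\alpha)/W)$. Then $E_j[\chi_id_{ij}]$ and $E_i[\chi_id_{ij}]$ are the interpolation errors of the functions
$$\beta\mapsto E_j[\chi_i\mathbf 1_{ij}(\beta)]\qquad\text{and}\qquad\beta\mapsto E_i[\chi_i\mathbf 1_{ij}(\beta)].$$
The derivatives of order $\ell+1$ of these functions are $O(\Lambda^{2\ell+2})$ and $O(\Lambda^{\ell+2}W^{-\ell})$, respectively. As $\rho\le\Lambda^{-3}$ and $W=\Lambda^2\rho$, both errors are $O(\Lambda^{-\ell})=O(n^{-3})$.

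Let $\mu$ be the conditional mean of $N_q$, not counting $i_0$. In Lemma 3 we have $V_{\{1,2\}}=O((\mu+1)^2)$. The mean and the other two quantities $V_P$ are $O(1)$. So the remaining pairs contribute $\tilde O(\mu+1)$. By Chernoff's bound, w.o.p. $\mu\le2N_q+2\Lambda$. Since $Z_q=0$ if $N_q=0$, we obtain $Z_q=\tilde O(N_q)$. For large $c_0$, the tests in the inner loop are therefore passed w.o.p.

Taking $q=1$ and using $Y=O(n)$, we also see that $E_{\text{probe}}|Y-\hat Y|$ is w.o.p. negligible. The defect of $S$ is $O(1)$ by (1), and the defect of $R$ is $\tilde O(n\sqrt\rho)$ by Lemma 4(d). By (8) and Hoeffding's inequality, the averages pass their test w.o.p.

It remains to bound the time. Sort the sampled indices by $u_i(\beta_J)$. For a given probe, all indices that are counted by $N_q$ for some $I$ lie in two ranges of length $\Lambda^3w$. These ranges contain $\tilde O(qnw)$ sampled indices in expectation. Each index is counted for a consecutive run of intervals $I$, because the condition is linear in $\beta_I$.

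The expected number of incidences between indices and intervals is $(w/\rho)\,\tilde O(qn\rho)=\tilde O(qnw)$. For one interval with $N_q>0$, sorting and prefix sums give $Z_q$ at all test points in time $\tilde O(N_q)$. So a probe costs $\tilde O(qnw)$, and each batch of probes costs $\tilde O(n)$ in expectation.

Finally, a pair that is nonconstant on $J$ satisfies $|u_i(\beta_J)-u_j(\beta_J)-t|\le2\Lambda w$. Such pairs form $n$ ranges in the sorted order, with at most $\Lambda^5n^2w$ pairs in total. Sampling them and sweeping over the sample takes expected time $\tilde O(n)$. □

**Algorithm 3.**

> VERIFIEDSEARCH (*planar data*).
> Give up if some $|x_i|>\Lambda$
> $\hat\beta:=$ SEARCH(data, $\Lambda$); $\ \hat t:=Q(\hat\beta)$; $\ t:=\lceil n^2\hat t\,\rceil/n^2$
> Draw $\Lambda^3$ pairs uniformly at random
> Give up if, for some $|\beta|\ge\Lambda$, the fraction of them with $|r_{ij}(\beta)|\le\hat t$ exceeds $k/\binom n2-1/\Lambda$
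> $w:=w_0$
> Let $\mathcal L$ be the list of initial intervals whose centers have $Q\le\hat t+1$
> **do while** $w>1/n$
> &emsp;Delete all $J$ in $\mathcal L$ with ESTIMATEMAX$(J,t)<K-\Delta(w)$
> &emsp;Halve the remaining intervals and set $w:=w/2$
> **enddo**
> Give up if an interval in $\mathcal L$ contains a slope with $Q(\beta)<\hat t$
> **return** $\hat\beta$.

If the algorithm or a subroutine gives up, or after $n^2$ steps, we switch to the exact algorithm of Bernholt et al. (2007).

**Theorem 10.** *For every $\delta>0$ there is an $\eta>0$ such that VERIFIEDSEARCH has the following properties.*

(a) *On every planar input it has expected running time $O(n^2\log n)$. It returns an exact LQD solution except with negligible probability over its own random choices.*

(b) *On $n^\eta$-noisy data, for fixed $A$ and $\gamma$, its expected running time is $O(n^{1+\delta})$.*

**Proof.** (a) The time bound is clear. Suppose that $Q(\beta)<\hat t$ for some $\beta$. If $|\beta|\ge\Lambda$, the sample of pairs reveals this w.o.p., by Hoeffding's inequality. Otherwise $\beta$ lies in an interval of the first list, by the Lipschitz property, and $F(\beta,t)\ge K$. By Lemma 9(a), w.o.p. no interval containing $\beta$ is deleted. Then the last check gives up.

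(b) By Theorem 7, w.o.p. $\hat t=Q^*$. By Lemma 4(a) and Hoeffding's inequality for the $O(n^2)$ relevant slopes, the sample of pairs passes its test w.o.p. Moreover, all listed intervals lie in initial intervals with centers in $[-B,B]$. There are polynomially many possible arguments $(J,t)$, so Lemma 9 applies to all of them simultaneously.

An interval that is not deleted contains a slope with $F(\beta,t)\ge K-2\Delta$, where $\Delta=\Delta(w)\ge\sqrt n$. By (3) and Lemma 4(c),
$$F\big(\beta,Q(\beta)-\Lambda^2\Delta/n^2\big)\le K-\Lambda\Delta+\tilde O(\sqrt\Delta)<K-2\Delta$$
if $\eta$ is small. So $Q(\beta)\le t+\Lambda^2\Delta/n^2\le Q^*+\varepsilon(w)$, provided that $c_1\ge c_0+7$. The interval is thus near-optimal. By Lemma 6, the expected number of intervals processed is $\Lambda^{O(1)}$.

For the last check, note that $Q(\beta)<\hat t$ iff at least $K$ ordered pairs have $r_{ij}(\beta)<\hat t$. On an interval of length at most $1/n$, only pairs with $|r_{ij}(\beta_J)-\hat t|\le2\Lambda/n$ can change this count. There are $\tilde O(n)$ of them, by (1) and Lemma 4(d). We list them and sweep over the interval.

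Apart from the switch, the expected time is $n\Lambda^{O(1)}$, with an exponent that does not depend on $\eta$. Giving up has negligible probability. By Markov's inequality, the switch after $n^2$ steps adds only a factor $O(\log n)$. Choosing $\eta$ small proves the claim. □

## 6. Extreme outliers

In the *maximum inner product problem* we are given two lists of $N$ vectors in $\{0,1\}^D$ and ask for a pair, one vector from each list, with the largest inner product. It contains the orthogonal vectors problem. No algorithm with running time $O(N^{2-\delta})$ is known for general polylogarithmic $D$ (see Chen, 2020). Since several hardness hypotheses were recently refuted (see Bringmann and Gorbachev, 2026), we state the following result as a reduction.

**Theorem 11.** *Let $0<\delta<1$, $\gamma=1/4$ and $A=100$. Suppose that an LQD solution of $n^{14}$-noisy planar data can be found in expected time $O(n^{2-\delta})$ with success probability $3/4$. Then the maximum inner product problem can be solved in expected time $O((ND)^{2-\delta})$ with success probability $2/3$, on a real RAM with Gaussian random numbers.*

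**Proof.** Let the vectors be $v_a$ and $v'_b$ for $0\le a,b<N$, and let $\mu$ be the largest inner product. Put $n=40ND$. Take $3n/4$ regular points with equidistant $x_i\in[0,1]$, mean $0$ and $\sigma_i=1$. The $n/4$ outliers have $\sigma_i=1/n$ and the following positions (regressor, mean):

- $n/10$ *anchors* at $(0,n^{30})$ and $n/10$ anchors at $(n^{10},n^{30})$;
- a point $(0,\,2n^{30}+n^6c-nNa)$ for each entry $v_a[c]=1$;
- a point $(n^{14},\,2n^{30}+n^6c+nb)$ for each entry $v'_b[c]=1$;
- padding points $(0,jn^{30})$ with distinct integers $j\ge3$.

Say that a pair *counts* at $(\beta,t)$ if $|r_{ij}(\beta)|\le t$. By Lemma 4(a), w.o.p. every solution $\beta^*$ and the value $Q^*$ are bounded by a constant. For bounded $(\beta,t)$, no pair of a regular point and an outlier counts. So at least $3n^2/32$ regular pairs count at $(\beta^*,Q^*)$.

By the bounded differences inequality and a grid, the number of regular pairs that count is w.o.p. within $o(n^2)$ of its mean, uniformly for bounded $(\beta,t)$. This mean is $O(n^2)$-Lipschitz in $t$ and largest at $\beta=0$. It follows that $Q^*\ge1/10$. For $t\ge1/20$, all $k_0=2\binom{n/10}2$ pairs within an anchor cluster count.

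If $|\beta^*|>n^{-9}$, none of the $n^2/100$ pairs between the two anchor clusters counts, and at most $n^2/1600$ pairs of vector points count. Then $k$ pairs would count at $(0,Q^*-c')$ for a small constant $c'>0$, a contradiction. So $|\beta^*|\le n^{-9}$.

In this range, two vector points count only if they come from different lists, have the same coordinate $c$, and $\beta n^{13}=Na+b+O(1/n)$. Hence the number of counting outlier pairs is at most $k_0+n^2/100+\mu$. For a maximizing pair $(a,b)$, this bound is attained at $\beta_{ab}=(Na+b)n^{-13}$ for all bounded $t\ge1/20$.

Let $z_1<z_2<\dots$ be the values $|y_i-y_j|$ of the regular pairs, and put $l=k-k_0-n^2/100-\mu$. With probability $1-O(n^{-4})$, consecutive values differ by more than $n^{-8}$. If the above bound were not attained at $(\beta^*,Q^*)$, then
$$Q^*\ge z_{l+1}-n^{-9}>z_l+n^{-9}\ge Q(\beta_{ab}),$$
which is impossible. So if $\mu>0$, the integer nearest to $\beta^*n^{13}$ encodes a maximizing pair. If $\mu=0$, every pair is maximizing. □

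To summarize, for data as in Definition 2 with polylogarithmic $\Lambda$, the exact LQD fit takes almost linear time in every fixed dimension, even with nearly 50% outliers. The results are asymptotic. The powers of $\Lambda$ in the proofs are large, and the algorithms have not been implemented. It remains open whether solutions can be verified in almost linear time for $p\ge2$, and how the running time behaves when the outliers are chosen after the noise.
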